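\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\texttt{FlipDyn} with Every Applied Input Charged: Exact Saddle Points and an Approximation Scheme for Regular LQ Games in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \texttt{FlipDyn} with control, the finite-horizon zero-sum game of Banik and Bopardikar in which a defender and an adversary compete for a dynamical system and steer it while they hold it. Their linear-quadratic (LQ) solution requires a certain matrix to be a multiple of the identity and is otherwise approximate. Their cost also leaves the first input after a takeover uncharged, which we show can rule out saddle points. We therefore charge every applied input. For this amended game:
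(i) Under continuity and attainment hypotheses, we reduce the joint choice of takeovers and inputs at each stage to an optimization over one probability.
(ii) For LQ games of any dimension, we obtain an exact saddle point under a condition on the adversary's input cost. Apart from its boundary case, the condition is necessary for finite values.
(iii) For regular LQ games, which have bounded data, state costs exceeding the adversary's takeover costs, and a strictly feasible Riccati inequality, we compute the value and strategies to relative error $\varepsilon$. Each decision takes $\bar n^2\exp(\varepsilon^{-O(1)})$ operations, where $\bar n$ is the largest state or input dimension. For a fixed regularity constant, this is independent of the horizon.
(iv) Under the exponential time hypothesis, an exponential dependence on a power of $1/\varepsilon$ is unavoidable for algorithms polynomial in the input size.
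\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} intruder who reaches the link between a controller and its actuators can operate a cyber-physical system until the owner takes it back. Each side then has to decide when to pay for possession and how to steer in the meantime. The two decisions are coupled, because an input changes what possession will be worth later.

Games of possession go back to \texttt{FlipIt}~\cite{flipit} and its multi-resource version~\cite{flipthem}, in which the resource has no dynamics. Banik and Bopardikar~\cite{bb22} added a plant with prescribed feedback laws, and the model was later extended to graphs~\cite{graphs}. Cooperative versions for shared autonomy~\cite{coop,team} also take the feedback laws as given.

The closest work is~\cite{bb}, which optimizes takeovers and inputs together. Its central LQ results, Theorems 2 and 3, give linear gains depending on a scalar $\eta_k$. They assume linear feedback and takeover costs proportional to $|x|^2$, and they postulate quadratic values. Their equation for $\eta_k$ holds at all states only if the difference of the two closed-loop value matrices is a multiple of the identity. For other systems,~\cite{bb} gives an approximate recursion, with no means of reaching a prescribed accuracy.

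Two further difficulties arise. First, the cost in~\cite{bb} charges the player who held the system before the takeover decisions, while the dynamics apply the input of the player who holds it afterwards. A successful attacker thus gets one free input of any size, and the game then has no saddle point under the mild hypotheses of Proposition~\ref{prop:price}. We add the missing charge, and all four theorems below concern this amended game. Second, the strategies of~\cite{bb} do not let a player's input depend on its own takeover action. A scalar example, unaffected by the amendment, shows that they can be exploited for this reason.

Our methods have several precedents. Backward induction for stochastic and LQ games is classical~\cite{shapley,basar}. Switched LQ regulation is commonly treated through sets of Riccati matrices~\cite{zhang,troop} and relaxed dynamic programming~\cite{lincoln}, and lookahead from a single state is a known way to avoid enumerating a state space~\cite{kearns}. In switched regulation, the finite-horizon value is a minimum of finitely many quadratic forms, so only mode sequences need to be searched. Randomized takeovers destroy this representation, and the continuous inputs must be searched as well. We confine them to a small Krylov subspace, using the weighted conjugation of Combes and Thomas~\cite{combes}. Related decay estimates are known for banded inverses~\cite{demko} and networked LQ regulators~\cite{shin}. Our horizon estimate uses the principle that strict invariance gives contraction~\cite{earle}, together with the block-triangular calculus of~\cite{kvv}.

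The contributions are the following.
\begin{enumerate}
\item \textbf{Joint takeover and control strategies for general systems}: When the stage data are continuous and optimal inputs exist and are bounded, we solve the stage game through an optimization over one probability. Each player mixes at most two actions (Theorem~\ref{th:stage}).
\item \textbf{Exact LQ saddle points in any dimension}: We remove the restrictions of~\cite{bb} on feedback laws and takeover matrices, and the equation for $\eta_k$. One strict inequality on the adversary's input cost remains, and reversing it makes a value infinite. For regular games (Assumption~\ref{as:reg}), the gain formulas of~\cite{bb} hold with a corrected scalar and a state-dependent matrix from an explicit Riccati family (Theorem~\ref{th:lq}).
\item \textbf{Arbitrary accuracy at quadratic cost in the dimension}: For regular games with a fixed regularity constant, we compute strategies that are within a factor $1\pm\varepsilon$ of the value against every admissible opponent. The work per decision is quadratic in the dimension and independent of the horizon (Theorem~\ref{th:alg}).
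\item \textbf{A lower bound of the same form}: For regular games, no algorithm is polynomial in both the input size and $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$. Under the exponential time hypothesis, our dependence on $\varepsilon$ is optimal up to the power of $1/\varepsilon$ in the exponent (Theorem~\ref{th:hard}).
\end{enumerate}

Section~\ref{sec:form} sets up the game and Section~\ref{sec:gen} solves one stage. Section~\ref{sec:lq} treats LQ problems, first the control policies and then scalar and $n$-dimensional systems. Section~\ref{sec:end} lists open questions. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

At time $k\in\mathcal K:=\{1,\dots,L\}$, the plant has state $x_k\in\mathbb R^n$ and is held by the defender ($\alpha_k=0$) or the adversary ($\alpha_k=1$). We call the holder the \emph{incumbent} and the other player the \emph{challenger}. Simultaneously, the defender chooses $(\pi_k^0,u_k)\in\{0,1\}\times\mathbb R^m$ and the adversary chooses $(\pi_k^1,w_k)\in\{0,1\}\times\mathbb R^p$. Here $\pi_k^j=1$ is a takeover and $\pi_k^j=0$ is idling. The dynamics are
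\begin{equation}\label{eq:dyn}
\alpha_{k+1}=\begin{cases}\alpha_k,&\pi_k^0=\pi_k^1,\\ \pi_k^1,&\pi_k^0\ne\pi_k^1,\end{cases}
\qquad
x_{k+1}=\begin{cases}F_k^0(x_k,u_k),&\alpha_{k+1}=0,\\ F_k^1(x_k,w_k),&\alpha_{k+1}=1.\end{cases}
\end{equation}
The defender minimizes, and the adversary maximizes, the expectation $J_E$ of
\begin{equation}\label{eq:cost}
g_{L+1}(x_{L+1},\alpha_{L+1})+\sum_{k=1}^L\Big[g_k(x_k,\alpha_k)+\pi_k^0d_k(x_k)-\pi_k^1a_k(x_k)+\chi_k^0m_k(u_k)-\chi_k^1n_k(w_k)\Big].
\end{equation}
The weights $\chi_k^j$ determine which inputs are charged. In~\cite{bb}, $\chi_k^0=1-\alpha_k$ and $\chi_k^1=\alpha_k$. We instead fix $\theta\in[0,1]$ and set
\begin{equation}\label{eq:price}
\chi_k^j=\begin{cases}1,&\alpha_{k+1}=j,\\ \theta,&\alpha_k=j\ne\alpha_{k+1},\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
For $\theta=1$, every charge of~\cite{bb} is kept, and the input of a successful challenger is charged too. For $\theta=0$, only applied inputs are charged. We keep the name \texttt{FlipDyn-Con} for this game.

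A strategy is a Borel rule assigning a distribution over actions to each history. It is \emph{admissible} if its inputs at time $k$ are bounded by a constant times $1+\max_{t\le k}|x_t|$, where the constant may depend on the strategy. Nonlinear feedback and memory are allowed, and the cost is bounded for each initial state and admissible pair. Vector norms are Euclidean and matrix norms are spectral.

\begin{definition}
An admissible pair $(\sigma^{0*},\sigma^{1*})$ is a saddle point, or Nash equilibrium (NE), if
$J_E(\sigma^{0*},\sigma^1)\le J_E(\sigma^{0*},\sigma^{1*})\le J_E(\sigma^0,\sigma^{1*})$
for all admissible $\sigma^0,\sigma^1$.
\end{definition}

\section{\texttt{FlipDyn-Con} for General Systems}\label{sec:gen}

\subsection{Saddle-point value}

Let $V_{k+1}^0,V_{k+1}^1$ be continuation values, with $V_{L+1}^\alpha=g_{L+1}(\cdot,\alpha)$. The \emph{stage game} at $(k,x,\alpha)$ has as its payoff the $k$th summand of~\eqref{eq:cost} plus $V_{k+1}^{\alpha_{k+1}}(x_{k+1})$. For $s\in[0,1]$, consider the single-player problems
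\begin{equation}\label{eq:h}
h_k^0(s,x)=\min_u\big\{m_k(u)+sV_{k+1}^0(F_k^0(x,u))\big\},\qquad
h_k^1(s,x)=\max_w\big\{sV_{k+1}^1(F_k^1(x,w))-n_k(w)\big\}.
\end{equation}
For $q\in[0,1]$, put $\omega(q)=1-q+\theta q$ and $\hat\eta(q)=(1-q)/\omega(q)$, with $\hat\eta\equiv1$ if $\theta=0$. Define
\begin{align}
V_k^0(x)&=g_k(x,0)+\max_{q\in[0,1]}\Big[\min\big\{h_k^0(1,x)+d_k(x),\ \omega(q)h_k^0(\hat\eta(q),x)+qh_k^1(1,x)\big\}-qa_k(x)\Big],\label{eq:V0}\\
V_k^1(x)&=g_k(x,1)+\min_{q\in[0,1]}\Big[\max\big\{h_k^1(1,x)-a_k(x),\ \omega(q)h_k^1(\hat\eta(q),x)+qh_k^0(1,x)\big\}+qd_k(x)\Big].\label{eq:V1}
\end{align}
For $\theta=0$, the optimized terms are the values of the $2\times2$ games of~\cite{bb22,bb} with continuation entries $h_k^j(1,x)$.

\subsection{NE takeover and control strategies}

\begin{theorem}\label{th:stage}
Fix $(k,x,\alpha)$. Suppose that the objectives in~\eqref{eq:h} are continuous in the inputs, that optimizers exist for every $s\in[0,1]$, and that they all lie in a bounded set. Then the stage game has value $V_k^\alpha(x)$ and a saddle point of the following form.

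The challenger takes over with a probability $q^*$ that is optimal in~\eqref{eq:V0} or~\eqref{eq:V1}, and uses an optimizer of $h_k^{1-\alpha}(1,x)$. The incumbent mixes at most two actions. Each is either a takeover with an optimizer of $h_k^\alpha(1,x)$, or idling with an optimizer of $h_k^\alpha(\hat\eta(q^*),x)$.
\end{theorem}

Appendix~\ref{app:stage} contains the proof, which needs no convexity of the continuation values.

\section{\texttt{FlipDyn-Con} for LQ Problems}\label{sec:lq}

From now on, $F_k^0=E_kx+B_ku$, $F_k^1=E_kx+H_kw$, and
\[
g_k(x,\alpha)=x^\top G_k^\alpha x,\quad d_k(x)=x^\top D_kx,\quad a_k(x)=x^\top A_kx,\quad m_k(u)=u^\top M_ku,\quad n_k(w)=w^\top N_kw,
\]
where $G_k^\alpha,M_k,N_k\succ0$ and $A_k,D_k\succeq0$. We first record why the weights of~\cite{bb} have to be changed.

\begin{proposition}\label{prop:price}
Use the weights $\chi_k^0=1-\alpha_k$, $\chi_k^1=\alpha_k$. Let $\alpha_1=0$, $x_1\ne0$, $A_1,D_1\succ0$, and $H_k\ne0$ for all $k$. Then the value is the optimal cost of the LQ regulator for $(E_k,B_k)$ with state weights $G_k^0+D_k$, input weights $M_k$ and terminal weight $G_{L+1}^0$. There is no saddle point.
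\end{proposition}

See Appendix~\ref{app:price} for the proof. We now return to~\eqref{eq:price}.

\subsection{Control policies}

Define
\[
S_k^0=-B_kM_k^{-1}B_k^\top,\qquad S_k^1=H_kN_k^{-1}H_k^\top,\qquad \mathcal R_k(S,P)=E_k^\top P(I-SP)^{-1}E_k.
\]
The next assumption is used for the gain formulas and for computation. It is not needed for existence.

\begin{assumption}[$\kappa$-regularity]\label{as:reg}
There are $\kappa\ge1$ and matrices $0\prec\bar P_k\preceq\kappa I$, $1\le k\le L+1$, such that for all $k\in\mathcal K$ and $\alpha\in\{0,1\}$,
\begin{gather*}
\|E_k\|,\|S_k^0\|,\|S_k^1\|\le\kappa,\qquad G_k^\alpha-A_k\succeq\kappa^{-1}I,\qquad \bar P_{k+1}^{-1}-S_k^1\succeq\kappa^{-1}I,\\
G_k^\alpha+D_k+E_k^\top(\bar P_{k+1}^{-1}-S_k^1)^{-1}E_k\preceq\bar P_k-\kappa^{-1}I,\qquad
\kappa^{-1}I\preceq G_{L+1}^\alpha\preceq\bar P_{L+1}-\kappa^{-1}I.
\end{gather*}
\end{assumption}

For time-invariant data with $G^\alpha\succ A$, this holds with $\kappa$ independent of $L$ if $E$ is Schur stable and $N$ is large enough. To see this, take $\bar P$ to solve $\bar P=G^0+G^1+D+I+E^\top\bar PE$. When $G^1\succ A$, stability of $E$ is also necessary for the values to stay bounded as $L\to\infty$, because the adversary can keep the system and apply $w=0$.

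For a regular game, let
\begin{gather*}
\mathcal C_k=\{G_k^\alpha+\beta D_k-\gamma A_k:\alpha\in\{0,1\},\ \beta,\gamma\in[0,1]\},\qquad
\mathcal S_k=\{sS_k^j:j\in\{0,1\},\ s\in[0,1]\},\\
\mathcal P_{L+1}=\conv\{G_{L+1}^0,G_{L+1}^1\},\qquad
\mathcal P_k=\conv\{C+\mathcal R_k(S,P):C\in\mathcal C_k,\ S\in\mathcal S_k,\ P\in\mathcal P_{k+1}\}.
\end{gather*}

\begin{theorem}\label{th:lq}
Consider an LQ game of any dimension with weights~\eqref{eq:price}. Run~\eqref{eq:V0}--\eqref{eq:V1} backward in time for as long as
\begin{equation}\label{eq:cond}
V_{k+1}^1(H_kw)<w^\top N_kw\qquad\text{for all }w\ne0.
\end{equation}
\begin{enumerate}
\item[(i)] If~\eqref{eq:cond} holds for all $k\in\mathcal K$, then $V_k^\alpha(x)$ is the value of the game started at $(k,x,\alpha)$. It is continuous, even, homogeneous of degree two, and at least $x^\top G_k^\alpha x$. There is a Markov saddle point of the form given in Theorem~\ref{th:stage}.
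\item[(ii)] If~\eqref{eq:cond} holds at all times after $k$ and $V_{k+1}^1(H_kw)>w^\top N_kw$ for some $w$, then the value at $(k,x,1)$ is $+\infty$ for every $x$.
\item[(iii)] Assumption~\ref{as:reg} implies~\eqref{eq:cond} for all $k$. Under this assumption, every optimizer of $h_k^0(s,x)$, respectively $h_k^1(s,x)$, has the form
\begin{equation}\label{eq:gain}
u=-(sB_k^\top PB_k+M_k)^{-1}sB_k^\top PE_kx,\qquad
w=-(sH_k^\top PH_k-N_k)^{-1}sH_k^\top PE_kx,
\end{equation}
for some $P\in\mathcal P_{k+1}$ that may depend on the player, $s$, $x$ and the optimizer.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lq}. Condition~\eqref{eq:cond} extends the inequality $H_k^\top P_{k+1}^1H_k\prec N_k$ of~\cite{bb} to non-quadratic values. It has a simple sufficient test. Taking $q=0$ in~\eqref{eq:V1} gives
\begin{equation}\label{eq:V1up}
V_k^1(x)\le x^\top G_k^1x+h_k^1(1,x).
\end{equation}
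Hence~\eqref{eq:cond} holds whenever the recursion $Q_{L+1}=G_{L+1}^1$, $Q_k=G_k^1+\mathcal R_k(S_k^1,Q_{k+1})$ satisfies $H_k^\top Q_{k+1}H_k\prec N_k$ for all $k$.

\begin{remark}
The gains of~\cite{bb} are~\eqref{eq:gain} with state-independent matrices and $s=1-\eta_k^2$, the unconditional probability that the incumbent keeps the system. For $\theta=1$, Theorem~\ref{th:stage} conditions this probability on the incumbent's own action: $s=1$ after a takeover and $s=1-q^*$ after idling. The dependence on the state cannot be removed. Appendix~\ref{app:hard} ends with a planar example whose optimal input is discontinuous in $x$.
\end{remark}

\subsection{Scalar dynamical system}

An even function on $\mathbb R$ that is homogeneous of degree two is quadratic. Theorem~\ref{th:lq}(i) and completion of squares therefore give the following.

\begin{cor}\label{cor:scalar}
Let $n=1$ and $\mathbf p_{L+1}^\alpha=G_{L+1}^\alpha$. As long as $S_k^1\mathbf p_{k+1}^1<1$, we have $V_k^\alpha(x)=\mathbf p_k^\alpha x^2$, where $\mathbf p_k^\alpha$ is given by~\eqref{eq:V0}--\eqref{eq:V1} at $x=1$ with
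\[
h_k^j(s,1)=\frac{sE_k^2\mathbf p_{k+1}^j}{1-sS_k^j\mathbf p_{k+1}^j}.
\]
The inputs of player $j$ are given by~\eqref{eq:gain} with $P=\mathbf p_{k+1}^j$ and $s$ as in Theorem~\ref{th:stage}.
\end{cor}

\subsubsection*{A Numerical Example}
Let $L=1$, $x_1=1$, $\alpha_1=0$, $E=B=M=N=1$, $H=0$, $A=2/3$, $D=3/4$, $G_2^0=1$ and $G_2^1=13/9$. Since $w=0$ is optimal, the weights of~\cite{bb} and the weights~\eqref{eq:price} with $\theta=1$ give the same game. We omit the constant $G_1^0$ from all costs.

The conditions of~\cite[Theorem 2]{bb} hold with $\eta^2=1/2$. They yield $u=-1/3$, attack probability $3/4$ and cost $29/36$. Against this adversary, a sure takeover with $u=-1/2$ costs only $27/36$, so that pair is not an NE. Corollary~\ref{cor:scalar} gives the value
\[
\max_{q\in[0,1]}\Big[\min\Big\{\frac54,\ \frac{1-q}{2-q}+\frac{13q}{9}\Big\}-\frac{2q}{3}\Big]\approx0.777,\qquad q^*=\frac{113-\sqrt{1537}}{104}\approx0.710.
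\]
The defender takes over with probability about $0.210$, using $u=-1/2$. Otherwise it idles and uses $u\approx-0.225$.

\subsection{$n$-dimensional system}

A grid over states or inputs has size exponential in the dimension. The next lemma shows that, at a given state, only a few directions matter. For $\nu\in\mathbb R^n$, write
\[
u_k[\nu]=-M_k^{-1}B_k^\top\nu,\qquad w_k[\nu]=N_k^{-1}H_k^\top\nu.
\]
Fix $(k,x)$. For $k\le t\le L+1$, define subspaces by $\mathcal W_{k,0}=\operatorname{span}\{x\}$, $\mathcal W_{t,0}=\{0\}$ for $t>k$, and
\begin{equation}\label{eq:kry}
\mathcal W_{t,i+1}=E_{t-1}\mathcal W_{t-1,i}+E_t^\top\mathcal W_{t+1,i}+\sum_XX\mathcal W_{t,i},
\end{equation}
where $X$ ranges over $I,G_t^0,G_t^1,A_t,D_t,S_{t-1}^0,S_{t-1}^1$ and undefined terms are omitted. Each basis vector produces at most nine vectors, so $\sum_t\dim\mathcal W_{t,i}\le9^i$.

\begin{lemma}\label{lem:kry}
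Under Assumption~\ref{as:reg}, there are $c,\rho>0$, depending only on $\kappa$, with the following property. For every $s\in[0,1]$, each optimizer in~\eqref{eq:h} equals $u_k[\nu]$ or $w_k[\nu]$ for some $\nu$ with
\[
|\nu|\le\kappa^2|x|,\qquad \operatorname{dist}(\nu,\mathcal W_{k+1,\ell})\le ce^{-\rho\ell}|x|\quad\text{for all }\ell\ge0.
\]
\end{lemma}

The proof is in Appendix~\ref{app:kry}. Accuracy $\delta$ thus needs only $\delta^{-O(1)}$ directions, whatever $n$ and $L$ are. Our algorithm looks $O(\log(1/\varepsilon))$ steps ahead and places a grid on these directions at each node.

\begin{theorem}\label{th:alg}
For every $\kappa$, there are a constant $c$ and a deterministic algorithm with the following properties. The algorithm receives a $\kappa$-regular LQ game with weights~\eqref{eq:price}, an accuracy $\varepsilon\in(0,1/2]$ and a point $(k,x,\alpha)$. It returns a number $\hat V$ and a finitely supported mixed action for each player.
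\begin{enumerate}
\item[(i)] $|\hat V-V_k^\alpha(x)|\le\varepsilon V_k^\alpha(x)$.
\item[(ii)] The returned actions define admissible Markov strategies $\hat\sigma^0,\hat\sigma^1$. From every initial state,
\[
\sup_{\sigma^1}J_E(\hat\sigma^0,\sigma^1)\le(1+\varepsilon)V_1^{\alpha_1}(x_1),\qquad
\inf_{\sigma^0}J_E(\sigma^0,\hat\sigma^1)\ge(1-\varepsilon)V_1^{\alpha_1}(x_1),
\]
where $\sigma^0,\sigma^1$ range over all admissible strategies.
\item[(iii)] Once the matrices $M_t,N_t$ have been inverted, a call takes at most $\bar n^2\exp(\varepsilon^{-c})$ arithmetic operations and comparisons, where $\bar n=\max(n,m,p)$. For rational input, its bit complexity is at most $\exp(\varepsilon^{-c})$ times a fixed polynomial in the input size.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:alg} gives the algorithm and the proof. For the lower bound, we use the exponential time hypothesis (ETH)~\cite{eth}, which implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

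\begin{theorem}\label{th:hard}
Fix $\theta\in[0,1]$. Consider computing $V_1^0(x_1)$ to relative error $\varepsilon$ for rational $10$-regular games in which $H_k=0$, the matrices $A_k,D_k$ are non-negative multiples of $I$, and $L=O(\log n)$. Unless $\mathrm P=\mathrm{NP}$, this cannot be done in time polynomial in the input size and $1/\varepsilon$. Under ETH, there is an absolute constant $c_0>0$ such that it cannot be done in time $\exp(\varepsilon^{-c_0})$ times a polynomial in the input size.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, uses mixed takeovers to select a vertex of a graph.

\textbf{Computational Costs:} The recursion of~\cite{bb} takes $O(Ln^3)$ operations and has no accuracy parameter. Theorem~\ref{th:alg} reaches any accuracy, but its dependence on $\varepsilon$ is too large for the grid search to be practical. Theorem~\ref{th:hard} shows that, under ETH, a dependence of this form is intrinsic to the problem.

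\section{Conclusion and Future Directions}\label{sec:end}

When every applied input is charged and~\eqref{eq:cond} holds, the LQ takeover game has an exact saddle point in every dimension. For regular games, the value and strategies can be approximated with work per decision that is quadratic in the dimension and independent of the horizon. Under ETH, the dependence on the accuracy has the best possible form.

We have not matched the exponents $c$ and $c_0$, and we have not treated the boundary case of~\eqref{eq:cond}. It also remains open whether Theorem~\ref{th:alg} holds without $G_k^\alpha\succ A_k$, and whether games whose equilibria are strictly mixed at every state admit faster algorithms.

\appendices

\section{Proof of Theorem~\ref{th:stage}}\label{app:stage}

We use the following case of the minimax theorem~\cite{sion}, here and later. If a continuous function is convex in its first variable on a convex set and affine in its second variable on a compact convex set, then $\inf\max=\max\inf$. Time indices are dropped when they are clear.

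\begin{proof}
Let $\alpha=0$, and write $v^0(u)=V_{k+1}^0(F^0(x,u))$ and $v^1(w)=V_{k+1}^1(F^1(x,w))$. Apart from $g(x,0)$, the payoff is
\[
\begin{array}{c|cc}
&\pi^1=0&\pi^1=1\\ \hline
\pi^0=0&m(u)+v^0(u)&\theta m(u)+v^1(w)-n(w)-a\\
\pi^0=1&m(u)+v^0(u)+d&m(u)+v^0(u)+d-a
\end{array}
\]
A maximizer $w$ of $h^1(1,x)$ is dominant, so the adversary has just two relevant actions. If it takes over with probability $q$, the two rows pay
\[
\omega(q)\big[m(u)+\hat\eta(q)v^0(u)\big]+qh^1(1,x)-qa
\qquad\text{and}\qquad m(u)+v^0(u)+d-qa.
\]
Minimizing over the row and over $u$ gives the bracket in~\eqref{eq:V0}.

Restrict $u$ to a closed ball containing all minimizers in~\eqref{eq:h}. This does not change the minimum for any $q$. The payoff pairs of the defender's actions now form a compact set $Y\subset\mathbb R^2$. The minimax theorem on $\conv Y\times[0,1]$ gives a saddle point $(y^*,q^*)$, which is also one for the unrestricted game.

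The point $y^*$ is a convex combination of points of $Y$ that are best responses to $q^*$. These lie on a line, so two of them suffice. If $\omega(q^*)>0$, their inputs are of the stated kind. Otherwise $\theta=0$, and we replace the input of each idle action by a minimizer of $h^0(1,x)$. This increases neither of its payoffs.

The case $\alpha=1$ follows by exchanging the players and negating the payoff.
\end{proof}

\section{Proof of Proposition~\ref{prop:price}}\label{app:price}

\begin{proof}
Let $P_k^\gamma$ be the Riccati matrices of the stated regulator when the state weights are changed to $G_k^0+D_k-\gamma A_k$. If the defender always takes over and uses the regulator for $\gamma=0$, then
\begin{equation}\label{eq:block}
J_E=x_1^\top P_1^0x_1-\mathbb E\sum_k\pi_k^1a_k(x_k).
\end{equation}

Next take $\gamma\in(0,1)$ with $G_k^0\succeq\gamma A_k$ for all $k$, and choose $\bar w_k$ with $H_k\bar w_k\ne0$. Until its first success, the adversary attacks with probability $\gamma$, using the input $\pm r|x_k|\bar w_k$ with a fair random sign. Afterwards it idles with zero input, so all later costs are non-negative.

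We claim that, for large $r$, the expected cost-to-go before a success is at least $x^\top P_k^\gamma x$. Argue backward in $k$. If the defender takes over, this follows from the Riccati recursion. If it idles, the cost-to-go is at least $\gamma r^2|x|^2\bar w_k^\top H_k^\top G_{k+1}^1H_k\bar w_k$, which suffices for large $r$. Letting $\gamma\to0$ and using~\eqref{eq:block} shows that the value is $x_1^\top P_1^0x_1$.

By~\eqref{eq:block}, an adversary that guarantees this value has $\pi_1^1=0$ almost surely. The defender can then omit its first takeover and save $d_1(x_1)>0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:lq}}\label{app:lq}

\begin{proof}[Proof of (i) and (ii)]
Suppose that the functions $V_{k+1}^j$ are continuous, even, homogeneous of degree two and non-negative. Comparison with $u=0$ shows that $h^0(s,x)$ is attained and that its minimizers satisfy $u^\top Mu\le V_{k+1}^0(Ex)$.

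By~\eqref{eq:cond}, homogeneity and compactness of the unit sphere, there is $c_k$ such that $V_{k+1}^1(Ex+Hw)<w^\top Nw$ whenever $|w|>c_k|x|$. Such $w$ give a negative objective in~\eqref{eq:h}, while $w=0$ does not. So $h^1(s,x)$ is attained too, and all optimizers are $O(|x|)$ uniformly in $s$.

It follows that the $h^j$ are non-negative and jointly continuous, and are even and homogeneous of degree two in $x$. The functions $V_k^\alpha$ inherit continuity, evenness and homogeneity. The bound $V_k^\alpha(x)\ge x^\top G_k^\alpha x$ follows by taking $q=0$ in~\eqref{eq:V0} and by keeping the second entry of the maximum in~\eqref{eq:V1}.

Theorem~\ref{th:stage} now applies at every $x$. Its saddle points are described by finitely many inputs, takeover actions and probabilities. As a set-valued function of $x$, these descriptions are non-empty and locally bounded and have a closed graph. They therefore have a Borel selection~\cite{krn}, which defines admissible Markov strategies.

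If the defender uses its selection, then against any admissible opponent the conditional expectation of the stage cost plus $V_{k+1}^{\alpha_{k+1}}(x_{k+1})$ is at most $V_k^{\alpha_k}(x_k)$. The adversary's selection gives the reverse inequality. Summing over time proves (i).

For (ii), the adversary takes over at time $k$ with input $rw$ and then plays as in (i). This guarantees at least
\[
-a_k(x)+r^2\big[V_{k+1}^1(Ex/r+Hw)-w^\top Nw\big],
\]
which tends to $+\infty$ with $r$.
\end{proof}

For the rest of this appendix and the next two, let Assumption~\ref{as:reg} hold. The inequality $\bar P_{k+1}^{-1}\succ S_k^1$ is equivalent to $H_k^\top\bar P_{k+1}H_k\prec N_k$. By~\eqref{eq:V1up} and backward induction, $V_k^1(x)\le x^\top\bar P_kx$. Thus~\eqref{eq:cond} holds for all $k$.

We will repeatedly use the following calculation. If the continuation value in $h^j(s,x)$ is $y^\top Py$ with $0\preceq P\preceq\bar P_{k+1}$, the problem is strictly convex for $j=0$ and strictly concave for $j=1$. Its unique optimizer is~\eqref{eq:gain}. Equivalently, the optimizer is $u_k[\nu]$ or $w_k[\nu]$, where
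\begin{equation}\label{eq:quad}
\nu=sP(I-sS_k^jP)^{-1}E_kx,\qquad\text{and the optimal value is } s\,x^\top\mathcal R_k(sS_k^j,P)x.
\end{equation}

For $Q\succeq0$, let $\mathcal D(Q)$ be the set of real, possibly non-symmetric, matrices $P$ such that
\[
\begin{bmatrix}Q&2P-Q\\ 2P^\top-Q&Q\end{bmatrix}\succeq0.
\]
This inequality is linear in $(P,Q)$. Hence $\mathcal D(Q)$ is convex, $\mathcal D(Q)+\mathcal D(Q')\subseteq\mathcal D(Q+Q')$, and $E^\top\mathcal D(Q)E\subseteq\mathcal D(E^\top QE)$. Every member has norm at most $\|Q\|$. A symmetric $P$ is a member exactly when $0\preceq P\preceq Q$. For $Q\succ0$, a Schur complement gives
\begin{equation}\label{eq:coco}
P\in\mathcal D(Q)\iff y^\top Py\ge(Py)^\top Q^{-1}Py\quad\text{for all }y.
\end{equation}
Also,
\begin{equation}\label{eq:margin}
\kappa^{-1}I\preceq C\preceq Q-\kappa^{-1}I\ \text{ and }\ \|Z\|\le\kappa^{-1}\quad\Longrightarrow\quad C+Z\in\mathcal D(Q),
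\end{equation}
because $C-\kappa^{-1}I\in\mathcal D(Q-2\kappa^{-1}I)$ and $\kappa^{-1}I+Z\in\mathcal D(2\kappa^{-1}I)$.

\begin{lemma}\label{lem:inv}
Let $P\in\mathcal D(\bar P_{k+1})$, $S\in\mathcal S_k$, $C\in\mathcal C_k$ and $\|Z\|\le\kappa^{-1}$. Then $I-SP$ is invertible, and
\[
\|P(I-SP)^{-1}\|\le\kappa,\qquad \|(I-SP)^{-1}\|\le1+\kappa^2,\qquad C+\mathcal R_k(S,P)+Z\in\mathcal D(\bar P_k).
\]
\end{lemma}

\begin{proof}
Put $\hat P=(\bar P_{k+1}^{-1}-S_k^1)^{-1}\preceq\kappa I$. Given $y$, let $v=Py$ and $\xi=y-Sv$. Since $S\preceq S_k^1$,~\eqref{eq:coco} gives
\[
\xi^\top v=y^\top v-v^\top Sv\ge v^\top\hat P^{-1}v.
\]
If $\xi=0$, then $v=0$ and $y=0$. So $I-SP$ is invertible, and $P(I-SP)^{-1}\in\mathcal D(\hat P)$ by~\eqref{eq:coco}. Both norm bounds follow, using $(I-SP)^{-1}=I+SP(I-SP)^{-1}$. Finally, $\mathcal R_k(S,P)\in\mathcal D(E^\top\hat PE)$, while~\eqref{eq:margin} gives $C+Z\in\mathcal D(\bar P_k-E^\top\hat PE)$. Add these two inclusions.
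\end{proof}

In particular, $\mathcal P_k$ is a well-defined compact convex set of symmetric matrices. Taking $Z=\pm\kappa^{-1}I$ gives
\begin{equation}\label{eq:Pbounds}
\kappa^{-1}I\preceq P\preceq\bar P_k-\kappa^{-1}I\qquad(P\in\mathcal P_k).
\end{equation}

For $|\tau|\le1/(2\kappa)$, let $\Gamma^\tau$ be the game with every $G_k^\alpha$ replaced by $G_k^\alpha+\tau I$. It is $2\kappa$-regular with the same $\bar P_k$. To \emph{truncate} a game at time $k'$ is to stop it there and use its state cost at $k'$ as the terminal cost. Truncation preserves regularity and its constant.

A \emph{secant set} for $(V_k,\tilde V_k)$ is a compact convex set $\mathcal J$ of pairs of symmetric matrices between $0$ and $\bar P_k$ such that
\[
V_k^\alpha(x)-\tilde V_k^\alpha(\tilde x)\le\max_{(P,\tilde P)\in\mathcal J}\big(x^\top Px-\tilde x^\top\tilde P\tilde x\big)\qquad\text{for all }\alpha,x,\tilde x.
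\]

\begin{lemma}\label{lem:sec}
Let $V,\tilde V$ be the values of $\Gamma^\tau,\Gamma^{\tilde\tau}$, each possibly truncated at a time after $k$. If $\mathcal J$ is a secant set at time $k+1$, then
\[
\conv\big\{\big(C+\tau I+\mathcal R_k(S,P),\ C+\tilde\tau I+\mathcal R_k(S,\tilde P)\big):C\in\mathcal C_k,\ S\in\mathcal S_k,\ (P,\tilde P)\in\mathcal J\big\}
\]
is a secant set at time $k$.
\end{lemma}

\begin{proof}
The matrix bounds follow from Lemma~\ref{lem:inv}. We first show that
\begin{equation}\label{eq:hsec}
h^j(s,x)-\tilde h^j(s,\tilde x)\le s\max_{\mathcal J}\big[x^\top\mathcal R(sS^j,P)x-\tilde x^\top\mathcal R(sS^j,\tilde P)\tilde x\big].
\end{equation}
For $j=0$, let $\tilde u$ be optimal for $\tilde h^0(s,\tilde x)$, and put $y=Ex+Bu$, $\tilde y=E\tilde x+B\tilde u$. The left side is at most
\[
\inf_u\max_{\mathcal J}\big[m(u)+sy^\top Py-m(\tilde u)-s\tilde y^\top\tilde P\tilde y\big].
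\]
Exchange the infimum and the maximum. By~\eqref{eq:quad}, the first two terms have minimum $sx^\top\mathcal R(sS^0,P)x$, and $m(\tilde u)+s\tilde y^\top\tilde P\tilde y\ge s\tilde x^\top\mathcal R(sS^0,\tilde P)\tilde x$.

For $j=1$, let $w$ be optimal for $h^1(s,x)$, and put $y=Ex+Hw$, $\tilde y=E\tilde x+H\tilde w$. The left side is at most
\[
\inf_{\tilde w}\max_{\mathcal J}\big[sy^\top Py-n(w)-s\tilde y^\top\tilde P\tilde y+n(\tilde w)\big].
\]
The bracket is convex in $\tilde w$, so the same exchange and~\eqref{eq:quad} prove~\eqref{eq:hsec}.

In~\eqref{eq:V0} and~\eqref{eq:V1}, the maximum and minimum range over expressions
\[
x^\top(C+\tau I)x+\sum_i\omega_ih^{j_i}(s_i,x),\qquad C\in\mathcal C_k,\quad\omega_i\ge0,\quad\sum_i\omega_is_i=1,
\]
indexed in the same way for both games and all states. The difference $V_k^\alpha(x)-\tilde V_k^\alpha(\tilde x)$ is at most the largest difference of corresponding expressions. Apply~\eqref{eq:hsec} to each term and combine the maximizing pairs with the weights $\omega_is_i$.
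\end{proof}

\begin{proof}[Proof of (iii)]
Apply Lemma~\ref{lem:sec} to two copies of the game, starting from $\{(P,P):P\in\mathcal P_{L+1}\}$. This gives
\begin{equation}\label{eq:sec}
V_k^\alpha(x)-V_k^\alpha(\tilde x)\le\max_{P\in\mathcal P_k}\big(x^\top Px-\tilde x^\top P\tilde x\big)\le\kappa|x-\tilde x|\,|x+\tilde x|.
\end{equation}
Let $u$ be optimal for $h_k^0(s,x)$, and put $f_P(u')=m(u')+s(Ex+Bu')^\top P(Ex+Bu')$. Optimality,~\eqref{eq:sec} and the minimax theorem give
\[
0\le\inf_{u'}\max_{P\in\mathcal P_{k+1}}\big[f_P(u')-f_P(u)\big]=\max_{P\in\mathcal P_{k+1}}\big[\min f_P-f_P(u)\big].
\]
So $u$ minimizes some $f_P$, which is~\eqref{eq:gain}. For the adversary, use the strictly convex functions $n(w')-s(Ex+Hw')^\top P(Ex+Hw')$ in the same way.
\end{proof}

\section{Proof of Lemma~\ref{lem:kry}}\label{app:kry}

Here and in Appendix~\ref{app:alg}, $c$ denotes constants depending only on $\kappa$.

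\begin{proof}
By Theorem~\ref{th:lq}(iii), we may take $\nu$ as in~\eqref{eq:quad} with $P\in\mathcal P_{k+1}$. Lemma~\ref{lem:inv} gives $|\nu|\le\kappa^2|x|$.

Fix $\ell$. Let $\Pi_{t,i}$ be the orthogonal projector onto $\mathcal W_{t,i}$, and put $\Lambda_t=\sum_{i=0}^\ell(I-\Pi_{t,i})$. The subspaces increase with $i$, so $\Lambda_t$ has eigenvalues in $\{0,\dots,\ell+1\}$. It equals $\ell+1$ on $\mathcal W_{t,\ell}^\perp$, and $\Lambda_kx=0$. For a matrix $X$ taking vectors at time $t$ to vectors at time $t'$, write $X^\rho=e^{\rho\Lambda_{t'}}Xe^{-\rho\Lambda_t}$.

Let $X$ be $E_t$, $E_t^\top$, or a member of $\mathcal C_t$, $\mathcal S_t$ or $\mathcal P_{L+1}$, where members of $\mathcal S_t$ act at time $t+1$. Then $\|X\|\le\kappa$. By~\eqref{eq:kry}, both $X$ and $X^\top$ raise the index $i$ by at most one. So $X$ is block tridiagonal with respect to the eigenspaces of the $\Lambda$'s. Each of its three block diagonals has norm at most $\|X\|$, and conjugation multiplies them by $e^{-\rho}$, $1$ and $e^\rho$. Therefore
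\begin{equation}\label{eq:conj}
\|X^\rho-X\|\le(e^\rho-e^{-\rho})\kappa\le3\kappa\rho\qquad(0\le\rho\le1).
\end{equation}

We claim that there is $\rho>0$, depending only on $\kappa$, such that $P^\rho\in\mathcal D(\bar P_t)$ for all $t\ge k$ and $P\in\mathcal P_t$. At $t=L+1$, this follows from~\eqref{eq:margin} and~\eqref{eq:conj}. Suppose that it holds at $t+1$. For $P\in\mathcal P_{t+1}$, $C\in\mathcal C_t$ and $S\in\mathcal S_t$, write
\[
\big(C+\mathcal R_t(S,P)\big)^\rho=C^\rho+(E_t^\top)^\rho P^\rho(I-S^\rho P^\rho)^{-1}E_t^\rho=C+\mathcal R_t(S,P^\rho)+Z.
\]
We have $\|P^\rho\|\le\kappa$ and, by Lemma~\ref{lem:inv}, $\|(I-SP^\rho)^{-1}\|\le1+\kappa^2$. A Neumann series and~\eqref{eq:conj} then give $\|Z\|\le c\rho$ for $\rho\le1/c$, with $c$ independent of $t$ and $\ell$. Fix $\rho$ so that $c\rho\le\kappa^{-1}$. Lemma~\ref{lem:inv} and convexity of $\mathcal D(\bar P_t)$ complete the induction.

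The same bounds, with $S=sS_k^j$, give
\[
|e^{\rho\Lambda_{k+1}}\nu|=|sP^\rho(I-S^\rho P^\rho)^{-1}E_k^\rho x|\le c|x|.
\]
Hence the component of $\nu$ in $\mathcal W_{k+1,\ell}^\perp$ has norm at most $ce^{-\rho(\ell+1)}|x|$.
\end{proof}

\section{Proof of Theorem~\ref{th:alg}}\label{app:alg}

\begin{lemma}\label{lem:sens}
Let $V^{\alpha,\tau}$ be the values of $\Gamma^\tau$, and let $V^{\alpha,[k']}$ be the values of the original game truncated at $k'\ge k$. Then
\[
|V_k^{\alpha,\tau}(x)-V_k^\alpha(x)|\le2\kappa^2|\tau|\,|x|^2,\qquad
|V_k^{\alpha,[k']}(x)-V_k^\alpha(x)|\le\kappa^3(1+\kappa^{-2})^{-(k'-k)}|x|^2.
\]
\end{lemma}

\begin{proof}
Replace every data matrix $X$, and every $\bar P_k$, by $\diag(X,X)$. The doubled game is $\kappa$-regular. Write $\mathcal D_k=\mathcal D(\diag(\bar P_k,\bar P_k))$ and
\[
[P,\tilde P]_\lambda=\begin{bmatrix}P&\lambda(P-\tilde P)\\0&\tilde P\end{bmatrix}
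=U\diag(P,\tilde P)U^{-1},\qquad U=\begin{bmatrix}I&-\lambda I\\0&I\end{bmatrix}.
\]
Since $U$ commutes with the doubled data, the doubled map $C+\mathcal R_k(S,\cdot)$ sends $[P,\tilde P]_\lambda$ to $[C+\mathcal R_k(S,P),C+\mathcal R_k(S,\tilde P)]_\lambda$. Also, $[P,\tilde P]_\lambda\in\mathcal D_k$ implies $\|P-\tilde P\|\le\kappa/\lambda$.

For the first bound, let $\tau\ne0$ and $\lambda=1/(2\kappa|\tau|)$, so that $Z=[\tau I,0]_\lambda$ has norm at most $\kappa^{-1}$. Start Lemma~\ref{lem:sec} from $\{(P+\tau I,P):P\in\mathcal P_{L+1}\}$. By~\eqref{eq:margin}, Lemma~\ref{lem:inv} and convexity, every pair in the secant set at time $k$ satisfies $[P,\tilde P]_\lambda\in\mathcal D_k$. Thus $\|P-\tilde P\|\le2\kappa^2|\tau|$.

For the second bound, start at time $k'$ from $\mathcal P_{k'}\times\conv\{G_{k'}^0,G_{k'}^1\}$. This is a secant set, by~\eqref{eq:sec} with one argument zero. By~\eqref{eq:margin} and~\eqref{eq:Pbounds}, its pairs satisfy $[P,\tilde P]_\lambda\in\mathcal D_{k'}$ for $\lambda=\kappa^{-2}$.

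Suppose that this inclusion holds at time $t+1$ for some $\lambda$, and let $(P,\tilde P)$ be one of the pairs generating the secant set at time $t$. Lemma~\ref{lem:inv} gives $[P,\tilde P]_\lambda+Z\in\mathcal D_t$ for all $\|Z\|\le\kappa^{-1}$. Taking $Z=0$ shows that the off-diagonal part has norm at most $\kappa$. We may therefore take $Z$ to be $\kappa^{-2}$ times that part. By convexity, the inclusion holds at time $t$ with $(1+\kappa^{-2})\lambda$ in place of $\lambda$.

In each case, set $\tilde x=x$ in the secant inequality. Reversing the order of the games and of the pairs gives the opposite sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
\emph{Grids.} Let $0<\delta\le1/2$. Choose $\ell=O(\log(1/\delta))$ so that the distance in Lemma~\ref{lem:kry} is at most $\delta|x|/2$. At a time $t$ and state $y\ne0$, construct the subspace $\mathcal W_{t+1,\ell}$ belonging to $(t,y)$. Compute an orthogonal basis $(e_i)$ of it with $|y|/2\le|e_i|\le|y|$. No square roots are needed: match the maximum norms of $e_i$ and $y$, then double or halve $O(\log n)$ times. Let
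\[
\mathcal N_t(y)=\Big\{\nu=\lceil9^\ell/\delta\rceil^{-1}\sum_iz_ie_i:\ z_i\in\mathbb Z,\ |\nu|\le(\kappa^2+1)|y|\Big\}.
\]
This set has at most $(c9^\ell/\delta)^{9^\ell}\le\exp(\delta^{-c})$ points. Every $\nu$ from Lemma~\ref{lem:kry} is within $\delta|y|$ of it. The same is true for truncations of the game, whose subspaces are contained in those above.

\emph{Lookahead.} Fix a depth $T$ and let $k'=\min(k+T,L+1)$. At time $k'$, estimate the value by $y^\top G_{k'}^\alpha y$. At an earlier node $(t,y,\alpha)$, do the following:
\begin{enumerate}
\item Restrict the inputs to $u_t[\nu]$ and $w_t[\nu]$ with $\nu\in\mathcal N_t(y)$.
\item Estimate all successor values recursively.
\item Round the payoffs to multiples of $\delta|y|^2$ and solve the matrix game by linear programming.
\end{enumerate}
At $y=0$, return the value zero and let both players idle with zero input, which is exact.

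\emph{One-step error.} Consider the stage game of the full or the truncated game. Suppose that the estimate at each successor $y'$ is within $e|y'|^2$ of its continuation value. If the players use $\nu_0,\nu_1$, the successor is $Ey+S^{j}\nu_{j}$, where $j$ is the new holder, and the input costs are $-\sum_i\chi^i\nu_i^\top S^i\nu_i$. So the matrix entries are within $c(e+\delta)|y|^2$ of the true payoffs. By~\eqref{eq:sec}, the true payoffs are $c|y|$-Lipschitz in each $\nu_i$ on the ball of radius $(\kappa^2+1)|y|$.

Fix a mixed action of the adversary and a value of $\pi^0$. The part of the expected payoff that depends on $u$ is
\[
\mathbb E[\chi^0]\,m(u)+\Pr(\alpha_{t+1}=0)\,V_{t+1}^0(Ey+Bu),\qquad\text{where }\Pr(\alpha_{t+1}=0)\le\mathbb E[\chi^0].
\]
Hence some unrestricted best response uses an optimizer of $h^0(s,y)$ for an $s\in[0,1]$, and a grid action is within $c\delta|y|^2$ of its payoff. The same holds for the adversary. Consequently there is $c_1\ge2$, depending only on $\kappa$, such that each computed mixed action guarantees the computed value up to
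\begin{equation}\label{eq:onestep}
c_1(e+\delta)|y|^2
\end{equation}
against all actions of the opponent. The computed value is then also within~\eqref{eq:onestep} of the true stage value.

\emph{Error at the root.} Iterating~\eqref{eq:onestep} for the truncated game bounds the error at time $k+1$ by $c_1^T\delta|y|^2$. By Lemma~\ref{lem:sens}, we may apply~\eqref{eq:onestep} at the root for the full game with
\[
e=c_1^T\delta+\kappa^3(1+\kappa^{-2})^{-(T-1)}.
\]
Put $\tau=\varepsilon/(2\kappa^3)$. Choose $T=O(\log(1/\varepsilon))$ and then a rational $\delta=\varepsilon^{O(1)}$ so that $c_1(e+\delta)\le\tau/2$. Then $|\hat V-V_k^\alpha(x)|\le\tau|x|^2/2$, and each root action guarantees the true stage value up to $\tau|x|^2$. Since $V_k^\alpha(x)\ge|x|^2/\kappa$, this proves (i).

\emph{Strategies.} For the defender's action, run the procedure on $\Gamma^\tau$, with the same tolerance $\tau$ and with the constants belonging to $2\kappa$. The added state cost $\tau|x_k|^2$ cancels the one-step error. Thus, against any admissible opponent,
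\[
\mathbb E\big[\text{original stage cost}+V_{k+1}^{\alpha_{k+1},\tau}(x_{k+1})\ \big|\ \text{history}\big]\le V_k^{\alpha_k,\tau}(x_k).
\]
The terminal cost of $\Gamma^\tau$ is at least the original one. Summing over $k$ and using Lemma~\ref{lem:sens} gives
\[
J_E\le V_1^{\alpha_1}(x_1)+2\kappa^2\tau|x_1|^2\le(1+\varepsilon)V_1^{\alpha_1}(x_1).
\]
For the adversary, use $\Gamma^{-\tau}$ in the same way. Both strategies are Borel and have inputs of size $O(|x_k|)$, so they are admissible. This proves (ii).

\emph{Cost.} The tree has at most $\exp(cT\delta^{-c})$ nodes. At each node, forming the basis, the inputs and the successors takes $\bar n^2\exp(\delta^{-c})$ operations. After scaling, the matrix game has size at most $\exp(\delta^{-c})$ and integer entries bounded by $c/\delta$. Its solution time is independent of $\bar n$ and at most $\exp(\delta^{-c})$. The total is $\bar n^2\exp(\varepsilon^{-c})$.

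For rational input, put the data over a common denominator. Gram--Schmidt orthogonalization involves determinants of order at most $9^\ell$. If a state has bit length $b$, its successors therefore have bit length at most $\delta^{-c}(b+b_0)$, where $b_0$ is polynomial in the input size. Over $T$ levels, this contributes a factor $\exp(O(\log^2(1/\varepsilon)))$, which proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

\begin{proof}
We reduce from computing the maximum cut $\mu$ of a simple graph, which is NP-hard~\cite{gjs}. Add isolated vertices so that there are $R=2^T\ge2$ vertices. Let $\mathcal I$ be an oriented vertex-edge incidence matrix. Then $\|\mathcal I\|^2\le R$ and $\max_{\sigma\in\{\pm1\}^R}|\mathcal I^\top\sigma|^2=4\mu$. Put
\[
\delta=R^{-11}/64,\qquad\zeta=\delta\sqrt R\le1/256.
\]

\emph{The game.} The state is $x=(\xi,z)$, with $\xi\in\mathbb R$ and $z\in(\mathbb R^2)^{\otimes T}=\mathbb R^R$. Let
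\[
e=\begin{bmatrix}1\\1\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
\Theta=I-\Pi/2,\qquad
Y=\begin{bmatrix}1&1\\1&1/2\end{bmatrix}.
\]
A subscript $t$ on $\Pi,\Theta,Y$ means that the matrix acts on the $t$th tensor factor. Note that $\|Y\|\le2$ and $\|Y^{-1}\|\le4$. Put $Q_0=I$ and, for $1\le t\le T$,
\[
F_t=\tfrac18\diag(1,Y_t^{-1}),\qquad Q_t=\diag(2,\Theta_t+Y_t^2).
\]
Then $\|F_t\|\le1/2$, $I/2\preceq Q_t\preceq5I$, and
\begin{equation}\label{eq:iso}
F_tQ_tF_t=F_t\diag(1,\Theta_t)F_t+I/64.
\end{equation}
Let $\Omega$ be the symmetric matrix with $x^\top\Omega x=2\xi\sum_iz_i$, so that $\|\Omega\|=\sqrt R$. Take $L=2T+3$, $H_k=0$, $N_k=1$, and
\[
\begin{array}{l|cccccc}
\text{time }k&E_k&B_k&A_k&D_k&G_k^0&G_k^1\\ \hline
1&I/2&\left[\begin{smallmatrix}0\\ \mathcal I/R\end{smallmatrix}\right]&0&0&I&I\\
2t+1\ (1\le t\le T)&F_t&\diag(0,\Pi_t)&I/96&3I/256&I/8&\frac{385}{384}I-F_tQ_tF_t\\
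2t+2\ (0\le t\le T)&I/2&0&0&I&3I/4&Q_t-I/4\\
L&I/4&0&I/8&I/16&I/4&7I/8\\
L+1&&&&&I+16\delta\Omega&2I-16\delta\Omega
\end{array}
\]
Pad the $B_k$ with zero columns to a common width. Let $M_1=I-B_1^\top B_1\succeq I/2$, and $M_k=I$ for $k>1$. Then $\|E_k\|\le1/2$, $\|S_k^0\|\le1$, $S_k^1=0$, $G_k^\alpha-A_k\succeq I/10$ and $G_k^\alpha+D_k\preceq6I$. The terminal weights lie between $I/2$ and $3I$. So the game is $10$-regular with $\bar P_k=10I$.

\emph{The induction claim.} For $0\le t\le T$, define
\[
\varphi_t(z)=\big\|\big((e^\top)^{\otimes t}\otimes I\big)z\big\|_1=\max_{\sigma\in\{\pm1\}^{2^{T-t}}}(e^{\otimes t}\otimes\sigma)^\top z\le\sqrt R\,|z|.
\]
The rows of $Y$ are $e^\top$ and $e^\top\Theta$. Hence
\begin{equation}\label{eq:split}
\varphi_t(Y_t^{-1}z)+\varphi_t(\Theta_tY_t^{-1}z)=\varphi_{t-1}(z).
\end{equation}
Set $b_t=512^{t-T}\delta$, $r_T=0$ and $r_{t-1}=r_t/256+Rb_t^2/8192$, so that $0\le r_t\le\zeta^2$. Write
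\[
f_t(x)=V_{2t+3}^1(x)-|x|^2,\qquad \bar f_t(x)=-2b_t|\xi|\varphi_t(z)-r_t\xi^2,\qquad |x|_*^2=|z|^2+\zeta^2\xi^2.
\]
We prove by downward induction on $t$ that
\begin{equation}\label{eq:claim}
|f_t(x)-\bar f_t(x)|\le64\zeta^2|x|_*^2,\qquad V_{2t+3}^0(x)\le|x|^2/2.
\end{equation}
The first inequality implies $|f_t|,|\bar f_t|\le3|x|_*^2$ and $|f_t|\le|x|^2/2$.

At each stage, write $v^j=h^j(1,x)$ and $\Delta=v^1-v^0$. Since $H=0$, equations~\eqref{eq:V0} and~\eqref{eq:V1} give, for every $\theta$,
\begin{equation}\label{eq:simple}
V^0\le g(x,0)+v^0+d,\qquad V^1=g(x,1)+v^1+\min_{q\in[0,1]}\big[qd-\min\{a,q\Delta\}\big].
\end{equation}

\emph{Time $L$.} Here $0\le\Delta\le a$, so $V_L^1=\frac78|x|^2+\min\{v^1,v^0+d\}$. We have
\[
v^1=|x|^2/8-\delta x^\top\Omega x,\qquad v^0+d=|x|^2/8+\delta x^\top\Omega x.
\]
Thus $f_T=\bar f_T$ and $V_L^0\le(3/8+\zeta)|x|^2$, which is~\eqref{eq:claim} for $t=T$.

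\emph{Time $2t+2$.} Assume~\eqref{eq:claim} for $t$. Inputs have no effect at this stage, $a=0$, and $0\le\Delta\le d$. The optimized terms in~\eqref{eq:V0} and~\eqref{eq:V1} therefore both equal $v^1$, so
\begin{equation}\label{eq:reset}
V_{2t+2}^0(x)=|x|^2+f_t(x)/4,\qquad V_{2t+2}^1(x)=x^\top Q_tx+f_t(x)/4.
\end{equation}

We need the effect of replacing $f_t$ by $\bar f_t$ at the preceding stage. For $f\in\{f_t,\bar f_t\}$, consider minimizing $u^\top Mu+|y|^2+f(y)/4$ over $y=x'+Bu$, where the first row of $B$ is zero. Comparison with $u=0$, using $|f|\le3|\cdot|_*^2$, shows that a minimizer has $|y|_*^2\le7|x'|_*^2$. So the two minima differ by at most
\begin{equation}\label{eq:minerr}
\tfrac14\cdot64\zeta^2\cdot7|x'|_*^2=112\zeta^2|x'|_*^2.
\end{equation}

\emph{Time $2t+1$, for $t\ge1$.} Let $\varsigma=e^{\otimes t}\otimes\sigma$ and $\beta\ge0$. Since $|\Pi_t\varsigma|^2=R/2$ for every $\sigma$, completing squares gives
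\[
\min_u\big\{|u|^2+|z'+\Pi_tu|^2-2\beta\varsigma^\top(z'+\Pi_tu)\big\}=z'^\top\Theta_tz'-2\beta\varsigma^\top\Theta_tz'-\beta^2R/4.
\]
Take $z'=Y_t^{-1}z/8$ and $\beta=b_t|\xi|/32$, and minimize over $\sigma$. Define $\psi^0,\psi^1$ by
\[
v^0=x^\top F_t\diag(1,\Theta_t)F_tx+\psi^0,\qquad v^1=x^\top F_tQ_tF_tx+\psi^1.
\]
Using~\eqref{eq:claim},~\eqref{eq:reset},~\eqref{eq:minerr} and $|F_tx|_*\le|x|_*/2$, we obtain
\begin{align*}
\Big|\psi^0+\frac{b_t}{128}|\xi|\varphi_t(\Theta_tY_t^{-1}z)+\Big(\frac{r_t}{256}+\frac{Rb_t^2}{4096}\Big)\xi^2\Big|&\le28\zeta^2|x|_*^2,\\
\Big|\psi^1+\frac{b_t}{128}|\xi|\varphi_t(Y_t^{-1}z)+\frac{r_t}{256}\xi^2\Big|&\le4\zeta^2|x|_*^2.
\end{align*}
By~\eqref{eq:split}, the average $(\psi^0+\psi^1)/2$ is within $16\zeta^2|x|_*^2$ of $\bar f_{t-1}$. The difference $\psi=\psi^1-\psi^0$ satisfies
\[
|\psi|\le\frac{\zeta|\xi||z|}{128}+\frac{\zeta^2\xi^2}{4096}+32\zeta^2|x|_*^2\le\zeta|x|\,|x|_*.
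\]

Let $x\ne0$ and $\Delta_0=|x|^2/64$. By~\eqref{eq:iso},
\[
\Delta=\Delta_0+\psi\ge3|x|^2/256=d\ge a.
\]
The minimum in~\eqref{eq:simple} is therefore $-a+ad/\Delta$. Since $ad=\Delta_0^2/2$,
\[
-a+\frac{ad}{\Delta}=-\frac{|x|^2}{384}-\frac\psi2+\frac{\psi^2}{2\Delta},
\qquad\text{and so}\qquad
f_{t-1}=\frac{\psi^0+\psi^1}{2}+\frac{\psi^2}{2\Delta}.
\]
The last term is at most $43\zeta^2|x|_*^2$. As $16+43\le64$, the first part of~\eqref{eq:claim} holds for $t-1$. Taking $u=0$ gives $v^0\le\frac9{32}|x|^2$, and the second part follows from~\eqref{eq:simple}. This completes the induction.

\emph{Time $1$.} Let $x_1=(1,0)$. Since $A_1=D_1=0$, we have $V_1^0(x_1)=1+h_1^0(1,x_1)$. By~\eqref{eq:minerr} with $x'=(1/2,0)$, this is within $28\zeta^4$ of
\[
\frac54-\frac{r_0}{16}+\min_u\Big\{|u|^2-\frac{b_0}{4R}\|\mathcal Iu\|_1\Big\}=\frac54-\frac{r_0}{16}-\upsilon\mu,
\qquad \upsilon=\frac{b_0^2}{16R^2}=2^{-16}R^{-42}.
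\]
Here $28\zeta^4=\frac{28}{256}\upsilon<\upsilon/8$ and $V_1^0(x_1)\le2$. An estimate with relative error $\varepsilon=\upsilon/8$ therefore determines $\upsilon\mu$ to within less than $\upsilon/2$, and hence determines the integer $\mu$.

The data and $r_0$ are rational and computable in polynomial time, and $1/\varepsilon=2^{19}R^{42}$. This proves the first assertion. A polynomial reduction from 3-SAT with $v$ variables gives $R=v^{O(1)}$. For a small enough absolute constant $c_0$, we then have $\exp(\varepsilon^{-c_0})=2^{o(v)}$, which proves the second assertion.
\end{proof}

\emph{A discontinuous optimal input.} Take the last two stages of this construction with $T=0$, $R=1$ and $\delta=1/256$. They give $V_2^0(\xi,z)=\xi^2+z^2-\frac\delta2|\xi z|$. Precede them by a stage with $E_1=I$, $B_1=(0,1)^\top$, $M_1=1$, $H_1=0$ and $A_1=D_1=0$. For $\alpha_1=0$ and $z\ne0$, the defender's unique optimal input is $u=\frac\delta8|\xi|\operatorname{sign}z-\frac z2$. It jumps across the line $z=0$.

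\end{document}
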